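\documentclass[a4paper,11pt]{article}

\usepackage[lmargin=30mm,rmargin=30mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}
 {\begin{trivlist} \item[] {\bf Proof.\ }}{\hfill$\Box$ \end{trivlist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\vspace{-20mm}The Limits of Symmetry-Breaking by Variable Fixing\\
in Two-Level Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In the {\em two-level partition problem}, the nodes of a graph are coloured with $k$ groups of $k'$
colours. Fairbrother, Letchford and Briggs used symmetry to fix $kk'(k+k'-2)/2$ assignment variables
to zero, independently of the graph. We ask how far any graph-independent fixing rule can go. For
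$k,k'\ge2$, their rule fixes the largest possible number of variables only when $k=k'=2$, and the
maximum is always $\Theta\big((kk')^2\big)$. We find this maximum asymptotically, along with the largest
factor by which the number of colourings can be reduced, in two regimes. When $k'$ is fixed and $k$
grows, the best factor is $\big((1+o(1))\ln k\big)^k$. When both grow and are polynomially related, it is
$\big((1+o(1))\ln k'/\ln\ln k'\big)^{kk'}$. The earlier rule achieves $e^{{\cal O}(k+k')}$. Setting $k'=1$
shows that, for large $k$, the standard triangular rule for $k$-partitioning is also suboptimal in both
respects.
\\*[2mm]
{\bf Keywords}: graph partitioning, integer programming, symmetry, variable fixing.
\end{abstract}

\section{Introduction}

Integer programs for colouring and partitioning problems tend to be highly symmetric, because
renaming the colours does not change the cost of a solution \cite{margot}. The cheapest remedy is to
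fix some variables to zero in advance. This makes the model smaller, adds no constraints, and needs no
support from the solver. With $k$ interchangeable colours, for instance, it is customary to allow
node $v$ only the first $v$ colours.

Fairbrother, Letchford \& Briggs \cite{flb} met a more complicated symmetry when assigning identifiers
to devices in a mobile network. In their {\em two-level partition problem} (2L-PP), there are $k$
groups of $k'$ colours. One may permute the groups, and one may permute the colours inside each group.
They gave a fixing rule for this setting, which we call the {\em FLB rule}. It does not depend on the
graph, and it always preserves an optimal solution.

We study how strong a rule with these two properties can be. We measure strength by the number of
variables fixed, and by the {\em reduction factor}, which is the number of colourings before fixing
divided by the number after. The FLB rule fixes every variable that vanishes in all lexicographically
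ordered solutions, so one might expect it to be best possible. In fact, other choices of representative
solutions allow much more. Table~\ref{tab:main} compares the FLB rule with the optimum in two regimes,
in each of which we prove matching upper and lower bounds. The asymptotically optimal rules are random.
We also give explicit rules that fix more variables than the FLB rule for all $k,k'\ge2$ except
$k=k'=2$, where no improvement is possible.

\begin{table}[h]
\centering
\small
\begin{tabular}{llcc}
\toprule
Regime & Rule & Variables fixed & Reduction factor\\
\midrule
$k'$ fixed, $k\to\infty$ & FLB & $\sim k'k^2/2$ & $e^{{\cal O}(k)}$\\
 & best & $\sim\lfloor (k'+1)^2/4\rfloor\,k^2$ & $\big((1+o(1))\ln k\big)^k$\\
\midrule
$k,k'\to\infty$ and & FLB & $\sim kk'(k+k')/2$ & $e^{{\cal O}(k+k')}$\\
$\ln k=\Theta(\ln k')$ & best & $\sim(kk')^2$ & $\big((1+o(1))\ln k'/\ln\ln k'\big)^{kk'}$\\
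\bottomrule
\end{tabular}
\caption{The FLB rule and the best graph-independent rules (each measure optimised separately)}
\label{tab:main}
\end{table}

Section~\ref{se:lit} surveys related work. Section~\ref{se:safe} characterises the valid rules and
gives the explicit constructions. Section~\ref{se:asym} contains the asymptotic results, and
Section~\ref{se:conc} lists some open questions. The two longer proofs are in the Appendix.
Throughout, we write $[n]=\{1,\ldots,n\}$, $u_+=\max\{u,0\}$ and $K=kk'$.

\section{Literature Review} \label{se:lit}

We recall the 2L-PP in Subsection~\ref{sub:lit1} and the known ways of handling its symmetry in
Subsection~\ref{sub:lit2}. Subsection~\ref{sub:lit3} mentions a related topic in combinatorics.

\subsection{The two-level partition problem} \label{sub:lit1}

Let $k\ge2$ and $k'\ge1$. We write a colour as a pair $(g,c)\in[k]\times[k']$, and call $g$ its
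{\em group} and $c$ its {\em shade}. (In \cite{flb}, this colour is the integer $(c-1)k+g-1$.) Given a
graph with node set $[n]$ and weights $w\ge w'>0$, the 2L-PP asks for a colouring of minimum cost. An
edge costs $w$ if its ends receive the same group, and a further $w'$ if they receive the same colour.
Only $k'\ge2$ is considered in \cite{flb}. The case $k'=1$ is the unweighted {\em $k$-partition
problem} ($k$-PP).

Following Chopra \& Rao \cite{chopra}, the formulation in \cite{flb} has a binary variable
$x_{v\gamma}$ indicating that node $v$ has colour $\gamma$. The cost is invariant under the maps
$(g,c)\mapsto(\alpha(g),\beta_g(c))$, where $\alpha,\beta_1,\ldots,\beta_k$ are permutations. These
maps form a wreath product $\Gamma$, of order $k!\,(k'!)^k$.

\subsection{Symmetry-breaking} \label{sub:lit2}

For the $k$-PP, the usual approach keeps only the colourings in which the colours make their first
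appearances in increasing order. Kaibel \& Pfetsch \cite{kp} describe the convex hull of these
colourings. Kaibel, Peinhardt \& Pfetsch \cite{kpp} compute all fixings implied by the ordering at any
node of a branch-and-bound tree. At the root, one obtains the {\em triangular rule}, which fixes
$\binom k2$ variables. In constraint programming, the ordering is called {\em value precedence}
\cite{lawlee}, and Walsh \cite{walsh} extends it to wreath products.

The closest earlier result is the FLB rule (Theorem 3.3 in the arXiv version of \cite{flb}). It sets
\begin{equation} \label{eq:flb}
x_{v,(g,c)}=0\qquad\text{whenever } v\le(g-1)+(c-1),
\end{equation}
which fixes $K(k+k'-2)/2$ variables. For $k'=1$, it is the triangular rule. If the groups, and the
shades in each group, must first appear in increasing order, then colour $(g,c)$ can occur at any node
$v\ge g+c-1$. So nothing more can be fixed without giving up that ordering.

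Among recent work, Anders, Codel \& Heule \cite{ach} develop practical symmetry-breaking methods for
satisfiability that add only unit clauses, that is, only fixings. Anders, Brenner \& Rattan \cite{abr}
study the complexity of complete symmetry-breaking with non-lexicographic representatives. We know of
no earlier work on the extremal questions considered here, even for $k'=1$.

\subsection{Disjoint covers} \label{sub:lit3}

A set of nodes cannot share any colour from a set $S$ precisely when the colours forbidden to its
members cover $S$. Our problem is therefore related to that of finding many disjoint set covers. Feige
{\em et al.} \cite{feige} show that the maximum number of disjoint dominating sets in a graph can fall
short of the minimum degree by a logarithmic factor, but by no more. See \cite{bprs} for hypergraphs.
The logarithms in our bounds have the same origin, and we borrow from that literature the idea of
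using random partitions in one direction and random set systems in the other.

\section{Safe Patterns and Explicit Rules} \label{se:safe}

Subsection~\ref{sub:def} turns the problem into a combinatorial one. Two counting bounds follow in
Subsection~\ref{sub:count}, and the explicit rules in Subsection~\ref{sub:explicit}.

\subsection{Safe patterns} \label{sub:def}

A {\em pattern} $L$ gives each positive integer $v$ a list $L(v)$ of colours, and fixes $x_{v\gamma}$
to zero for $\gamma\notin L(v)$. (Fixing a variable to one corresponds to a list of size one.) A node
is {\em restricted} if its list omits some colour, and only finitely many nodes may be restricted. The
pattern is {\em safe} if, for every $n$ and every graph on $[n]$, some optimal colouring respects the
lists. This is the guarantee given for (\ref{eq:flb}) in \cite{flb}.

Let $d_v=|L(v)|/K$. The number of fixed variables and the reduction factor are
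\[
f(L)=K\sum_v(1-d_v)\qquad\text{and}\qquad\rho(L)=\prod_v\frac1{d_v}.
\]
We let $F(k,k')$ and $R(k,k')$ denote their maxima over all safe patterns. Under the FLB rule, node $v$
may take any colour with $g,c\le\lceil v/2\rceil$. Its reduction factor is therefore at most
$(k^k/k!)^2\,(k'^{k'}/k'!)^2\le e^{2(k+k')}$.

A {\em class} is a possibly empty set of restricted nodes. It is {\em compatible} with a colour if
that colour is in the list of each of its members. A {\em cluster} consists of $k'$ disjoint classes,
and its {\em size} is its total number of nodes. A cluster {\em fits} group $g$ if its classes can be
given distinct compatible colours from $g$.

\begin{lemma} \label{le:safe}
The following are equivalent:
\begin{itemize}
\item[(a)] $L$ is safe.
\item[(b)] Any $k$ disjoint clusters can be assigned to distinct groups that they fit.
\item[(c)] There is no $a\in[k]$ for which one can find $a$ disjoint clusters and $k-a+1$ groups, with
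none of these clusters fitting any of these groups.
\end{itemize}
Moreover, a cluster fails to fit $g$ if and only if, for some $b\in[k']$, there are $b$ of its classes
and $k'-b+1$ colours of $g$ with no compatible pair among them.
\end{lemma}
\begin{proof}
The equivalence of (b) and (c), and the last statement, are Hall's theorem. Condition (b) says that
every colouring has an image under $\Gamma$ that respects the lists, so it implies (a).

Conversely, take a colouring of the restricted nodes. For a large $s$, extend it to $[Ks]$ so that each
colour occurs $s$ times. It suffices to construct a graph whose optimal colourings are all images of
this one. Let $V_g$ be the set of nodes in group $g$. Join any two nodes in different sets $V_g$ by an
{\em outer} edge. Order each $V_g$ so that the shades run cyclically through $1,\ldots,k'$, and join
nodes fewer than $k'$ places apart by an {\em inner} edge. The given colouring costs $w$ for each inner
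edge, which is ${\cal O}(s)$ in total.

In an optimal colouring, let $\alpha(g)$ be a most frequent group on $V_g$. It occurs there at least
$s/k$ times. Then $\alpha$ is a permutation, since otherwise the cost is at least $ws^2/k^2$. Suppose
that $j$ nodes do not receive the group that $\alpha$ prescribes for them. Then at least $js/k$ outer
edges cost $w$ or more, while at most $2k'j$ inner edges cost nothing. Hence $j=0$ once $s>2K$.
Optimality now forces any $k'$ consecutive nodes of $V_g$ to have distinct shades, so the shades
repeat with period $k'$, as required.
\end{proof}

In particular, safety does not depend on the weights or on the numbering of the nodes.

\subsection{Counting bounds} \label{sub:count}

\begin{lemma} \label{le:count}
Let $L$ be safe, and let $\ell_{vg}$ be the number of colours of group $g$ in $L(v)$. Then
$f(L)\le K(K-1)$, and
\begin{equation} \label{eq:budget}
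\sum_{v:\,\ell_{vg}<k'}\frac1{\ell_{vg}+1}\;\le\;k+2^{k'}\qquad(g\in[k]).
\end{equation}
\end{lemma}
\begin{proof}
If a colour were missing from $K$ lists, then placing the $K$ nodes concerned in different classes
would violate Lemma~\ref{le:safe}(b). This proves the first bound.

For a proper subset $S$ of the colours of $g$, let $n_S$ be the number of nodes whose lists meet $g$ in
exactly $S$. Any $|S|+1$ of them, placed in different classes, form a cluster that does not fit $g$.
Lemma~\ref{le:safe}(c) with $a=k$ gives $\sum_S\lfloor n_S/(|S|+1)\rfloor<k$. As there are fewer than
$2^{k'}$ sets $S$, (\ref{eq:budget}) follows.
\end{proof}

\subsection{Explicit rules} \label{sub:explicit}

The FLB rule corresponds to sorting the clusters by their first classes. More variables can be fixed
if one sorts by a class in the middle.

\begin{theorem} \label{th:explicit}
For any $q\in[k']$, it is safe to fix $x_{v,(g,c)}$ to zero whenever
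\[
v\le c-1,\qquad\text{or}\qquad c\ge q\ \text{ and }\ v\le q(g-1)+c-1.
\]
This fixes $k\binom{k'}2+q(k'-q+1)\binom k2$ variables. Consequently, for all $k\ge2$ and $k'\ge1$,
\[
K^2/8<F(k,k')\le K(K-1)\qquad\text{and}\qquad R(k,k')>e^{K/8}.
\]
\end{theorem}
\begin{proof}
Take $k$ disjoint clusters. Call the smallest node of a class its {\em leader}, with value $\infty$ if
the class is empty. In each cluster, assign the shades in increasing order of leader, so that the class
of shade $c$ has leader at least $c$. Then assign the groups in increasing order of the leader of
shade $q$.

Suppose that the class of colour $(g,q)$ has a finite leader $u$. Each of the first $g$ clusters has
$q$ leaders that are at most $u$, so $u\ge qg$. For $c\ge q$, the class of colour $(g,c)$ therefore has
leader at least $qg+c-q$. Thus no fixed variable is used.

With $q=\lceil k'/2\rceil$, we have $q(k'-q+1)\ge k'(k'+2)/4$, and so at least
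$K(K+2k+3k'-6)/8>K^2/8$ variables are fixed. The other bounds follow from Lemma~\ref{le:count} and
from $\ln\rho(L)\ge f(L)/K$.
\end{proof}

\noindent
{\bf Example:} The choice $q=1$ gives the FLB rule. For $k=3$ and $k'=10$, it fixes 165 variables,
whereas $q=5$ fixes 225. For $k=k'=3$, it fixes 18, whereas $q=2$ fixes 21. The two measures need not
agree: in the latter case the reduction factors are about 46 and 26, respectively.\hfill$\Box$

\begin{theorem} \label{th:small}
For $k,k'\ge2$, the FLB rule fixes $F(k,k')$ variables if and only if $k=k'=2$. For $k\ge5$, the
triangular rule fixes fewer than $F(k,1)$ variables.
\end{theorem}
\begin{proof}
For $k'\ge3$, take $q=2$ in Theorem~\ref{th:explicit}.

Next, a safe pattern for $k$ groups extends to $k+1$ groups if we forbid shade $c$ of the new group to
nodes $1,\ldots,k+c-1$. Indeed, one of any $k+1$ disjoint clusters avoids $[k]$, and sorting its classes
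by leader shows that it fits the new group. The FLB rule gains the same number of fixings in this
step. It is therefore enough to beat it for $(k,k')=(3,2)$ and $(5,1)$.

For $(3,2)$, let
\[
L(1)=\{(1,1),(2,1)\},\qquad L(2)=L(3)=\{(1,1),(1,2),(3,1)\}.
\]
This fixes 10 variables rather than 9. Every cluster fits group 1. If some cluster has two or more
nodes, it takes group 1, and the remaining node, if any, takes group 2 or 3. Otherwise, nodes $1,2,3$
take groups $2,1,3$.

For $(5,1)$, identify colours with groups, and let
\[
L(1)=\{1,3\},\quad L(2)=\{1,2,3\},\quad L(3)=L(4)=\{1,2,4\},\quad L(5)=\{1,2,5\}.
\]
This fixes 11 variables rather than 10. Give each of the colours $3,4,5$ to a compatible singleton
class, if there is one. If there are $j$ singletons, at most $\lfloor j/2\rfloor$ of them are left over,
and there are at most $\lfloor(5-j)/2\rfloor$ larger classes. So at most two non-empty classes remain.
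They take colours 1 and 2, with colour 1 going to the class of node 1 if it is among them.

It remains to show that $F(2,2)\le4$. When $k'=2$, a node with both colours of a group forbidden forms
a cluster that does not fit that group. So do two nodes with one of its colours forbidden to each: we
separate them if it is the same colour, and put them in one class if not. Four fixings in one group
would thus give two disjoint clusters that do not fit it, which is unsafe for $k=2$. Hence a safe
pattern with five or more fixings has three in one group and at least two in the other. Put all
restricted nodes in one cluster, and split them into two classes uniformly at random. This cluster
fits a group having $j$ fixings with probability at most $2^{1-j}$. Since $1/4+1/2<1$, some split fits
neither group, a contradiction.
\end{proof}

\section{Asymptotically Optimal Rules} \label{se:asym}

Subsection~\ref{sub:tools} gives one tool for the constructions and one for the upper bounds. The main
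theorems are in Subsection~\ref{sub:main}.

\subsection{Two probabilistic lemmas} \label{sub:tools}

In the two small patterns above, a few colours are available to nearly every node, and they serve the
large classes. The remaining colours appear in few lists, and they serve the small classes. This works
because there cannot be many large classes. We will push the idea to its limit with random lists, in
which the availability of the colours decays exponentially. In the next lemma, the symbols may be
either colours or groups.

\begin{lemma} \label{le:mix}
Take at most $K$ nodes and at most $K$ symbols. Let each node receive each symbol $\gamma$ with
probability $\theta(\gamma)$, all independently. Let $M,M'$ be positive integers, and let $T\ge1$ and
$p>0$ satisfy
\[
p\,\min\{M,M'\}\;\ge\;32\,T\ln(K+1).
\]
Then the following holds with probability at least $1-K^{-2}$. Whenever $A_1,\ldots,A_M$ are disjoint
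sets of at most $T$ nodes, and $\gamma_1,\ldots,\gamma_{M'}$ are distinct symbols with
$\theta(\gamma_j)^{|A_i|}\ge p$ for all $i,j$, there are at least $pMM'/2$ pairs $(i,j)$ such that every
node of $A_i$ has received $\gamma_j$.
\end{lemma}
\begin{proof}
For given sets and symbols, the $MM'$ events are independent, and each has probability at least $p$.
By the Chernoff bound, fewer than $pMM'/2$ of them occur with probability at most $e^{-pMM'/8}$. The
number of choices of sets and symbols is at most $(K+1)^{TM+M'}\le e^{pMM'/16}$. Finally,
$e^{-pMM'/16}\le K^{-2}$.
\end{proof}

In the other direction, a safe pattern cannot have many very short lists.

\begin{lemma} \label{le:crude}
Let $K\ge3$, let $L$ be safe, and number the nodes so that $d_1\le d_2\le\cdots$. Then
$d_i\ge i/(6K\ln K)$ for all $i\le K\ln K$.
\end{lemma}
\begin{proof}
Let $M=\lfloor i/\ln K\rfloor$. If $M=0$, use $d_i\ge1/K$. Otherwise, colour the nodes $1,\ldots,i$
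independently and uniformly from a fixed set of $M$ colours. The members of $\Gamma$ have at most $K^M$
different restrictions to this set. Under each, the image of the colouring respects the lists with
probability at most $(Kd_i/M)^i$. Safety gives $K^M(Kd_i/M)^i\ge1$, and so
$Kd_i\ge M/e\ge i/(2e\ln K)$.
\end{proof}

\subsection{Tight bounds} \label{sub:main}

The first theorem covers the $k$-PP, and also the value $k'=2$ used in the experiments of \cite{flb}.

\begin{theorem} \label{th:A}
Let $k'\ge1$ be fixed and let $k\to\infty$. Then
\[
F(k,k')=(1+o(1))\left\lfloor\frac{(k'+1)^2}4\right\rfloor k^2
\qquad\text{and}\qquad
R(k,k')^{1/k}=(1+o(1))\ln k.
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

When both levels are large, one can fix asymptotically as many variables as if all $K$ colours were
interchangeable. The two levels do still affect the reduction factor.

\begin{theorem} \label{th:B}
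Let $k,k'\to\infty$, with $\ln k/\ln k'$ bounded above and below by positive constants. Then
\[
F(k,k')=(1-o(1))K^2
\qquad\text{and}\qquad
R(k,k')^{1/K}=(1+o(1))\,\frac{\ln k'}{\ln\ln k'}.
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

For fixed $k$, we obtain the order of growth but not the constant.

\begin{corollary}
Let $k\ge2$ be fixed and let $k'\to\infty$. Then $R(k,k')^{1/k'}=\Theta(\ln k')$.
\end{corollary}
\begin{proof}
Applying one safe pattern for the $k'$-PP to the shades of every group shows that
$R(k,k')\ge R(k',1)$. Conversely, let $L$ be safe, and let $L'(v)$ be the set of shades occurring in
$L(v)$. Every cluster fits some group, so $L'$ is safe for the $k'$-PP. Also, $|L'(v)|/k'\le kd_v$. By
Lemma~\ref{le:count} for $L'$, at most $2k'$ nodes have $d_v\le1/(2k)$, and they contribute at most
$k^{2k'}R(k',1)$ to $\rho(L)$. The other nodes satisfy $\ln(1/d_v)\le2k(1-d_v)$, so they contribute at
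most $e^{2kK}$, by Lemma~\ref{le:count} for $L$. Now apply Theorem~\ref{th:A} to $R(k',1)$.
\end{proof}

\noindent
{\bf Remark:} As $n\to\infty$, the average number of surviving colourings per orbit tends to
$|\Gamma|/\rho(L)$. In all three regimes above, $\ln R(k,k')=o(\ln|\Gamma|)$. So even the best
graph-independent fixing leaves $|\Gamma|^{1-o(1)}$ copies of each solution on average.

\section{Conclusions} \label{se:conc}

We have determined the asymptotic strength of graph-independent variable fixing for the 2L-PP, when
$k'$ is fixed and when $k$ and $k'$ are polynomially related. In both cases it goes well beyond the
lexicographic rules, yet it falls far short of removing all symmetry.

These results concern the size of the model and of its solution set, and we make no claim about
running times. The new rules exclude some lexicographically ordered solutions, so they cannot simply
be combined with value precedence or orbitopal fixing. Also, the upper bounds do not apply to rules
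that inspect the graph.

Some questions remain. We do not know the leading constants for fixed $k$ and growing $k'$, or how the
behaviour passes from Theorem~\ref{th:A} to Theorem~\ref{th:B} when $k'$ grows slowly. It would also
be useful to replace the random patterns with explicit ones.

\section*{Appendix}

We prove the lower bounds in Theorems~\ref{th:A} and \ref{th:B} separately, and then the upper bounds
together. The parameters that tend to infinity are always assumed to be large enough. We use two
elementary facts, in which $0<\eta<1$:
\begin{itemize}
\item[(F1)] If a subset of $[r]$ has $r-a+1$ elements, then its smallest element is at most $a$. Its
$\lceil\delta r\rceil$ smallest elements, if it has that many, are at most $a+\delta r$.
\item[(F2)] If $a$ non-negative numbers have sum at most $X$, then at least $\eta a/2$ of them are at
most $(1+\eta)X/a$.
\end{itemize}

\noindent
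{\bf Proof of the lower bounds in Theorem \ref{th:A}:}
Fix $\eta\in(0,1)$ and $q\in[k']$. Put $\lambda=\ln k$, $\delta=k^{-\eta^2/4}$ and
$N=\lfloor(1-\delta)qk\rfloor$. Let each node $v\in[N]$ receive each group $g$ independently with
probability
\[
\theta(g)=\exp\big(-(1-\eta)\,\lambda\,(g/k-\delta)_+/q\big).
\]
Let $L(v)$ contain all colours of the groups received by $v$, and all colours of shade less than $q$.
The other nodes are unrestricted. A cluster fits $g$ whenever fewer than $q$ of its nodes have failed
to receive $g$, because the classes of those nodes can take shades less than $q$.

We apply Lemma~\ref{le:mix} with
\[
M=\lceil\eta\delta k/2\rceil,\qquad M'=\lceil\delta k\rceil,\qquad T=2q/\delta,\qquad p=k^{\eta^2-1}.
\]
Its hypothesis holds because $p\min\{M,M'\}\ge\eta\delta^{-3}/2$. We claim that its conclusion makes $L$
safe.

Suppose that $a$ clusters and a set $J$ of $k-a+1$ groups violate Lemma~\ref{le:safe}(c). Every cluster
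fits every group $g\le\delta k$, so $a>\delta k$ by (F1). Each of the $a$ clusters has at least $q$
nodes, so $a\le(1-\delta)k$ and $|J|\ge M'$. By (F1), the $M'$ smallest groups in $J$ satisfy
$(g/k-\delta)_+\le a/k$. By (F2), at least $M$ of the clusters have size at most $(1+\eta)qk/a\le T$.
For such a group $g$, and the node set $A$ of such a cluster,
\[
\theta(g)^{|A|}\ge e^{-(1-\eta)(1+\eta)\lambda}=p.
\]
So, for some such pair, every node of $A$ has received $g$. That cluster fits $g$, a contradiction.

Let $\xi$ be the proportion of pairs $(v,g)\in[N]\times[k]$ for which $v$ receives $g$. Comparing the
mean of $\theta$ with an integral gives $\mathbb E\,\xi\le\delta+q/((1-\eta)\lambda)$. By Markov's
inequality, $\xi\le(1+\eta)\mathbb E\,\xi$ with probability at least $\eta/2$, so some safe pattern has
this property. It fixes
\[
Nk(1-\xi)(k'-q+1)=(1-o(1))\,q(k'-q+1)\,k^2
\]
variables, and $q=\lceil k'/2\rceil$ gives the bound on $F$. For $q=1$, the mean of $d_1,\ldots,d_N$ is
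$\xi$, so $\rho(L)\ge\xi^{-N}$ by the AM--GM inequality. Since $\delta\ln\lambda\to0$, we obtain
$\rho(L)^{1/k}\ge(1-o(1))\frac{1-\eta}{1+\eta}\lambda$. Finally, let $\eta\to0$.\hfill$\Box$\\

\noindent
{\bf Proof of the lower bounds in Theorem \ref{th:B}:}
Fix $\eta\in(0,1)$, and put
\[
\lambda=\ln k',\quad\Lambda=(1-\eta)\lambda,\quad\kappa=(\ln\lambda)^{-1/2},\quad
m=\min\{k,k'\},\quad\delta=m^{-\eta^2/4}.
\]
Let $N=\lfloor(1-\delta)^2K\rfloor$. For $v\in[N]$, put each colour $(g,c)$ in $L(v)$ independently with
probability
\[
\theta(g,c)=\exp\big(-\Lambda\,(g/k-\delta)_+\min\{(c/k'-\delta)_+,\kappa\}\big).
\]
The other nodes are unrestricted. We apply Lemma~\ref{le:mix} twice, with $T=2/\delta^2$ and
\begin{align*}
M_1&=\lceil\eta\delta k'/2\rceil, & M_1'&=\lceil\delta k'\rceil, & p_1&=k'^{\,\eta^2-1},\\
M_2&=\lceil\eta k'/2\rceil, & M_2'&=\lceil\delta k\rceil, & p_2&=e^{-\kappa\lambda}.
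\end{align*}
Since $\ln K={\cal O}(\ln m)$, we have $p_2=m^{-o(1)}$. In both cases
$p_i\min\{M_i,M_i'\}\ge\delta^{-3}m^{-o(1)}$, so the hypothesis holds. We claim that the two conclusions
make $L$ safe.

Suppose that $a$ clusters and a set $J$ of $k-a+1$ groups violate Lemma~\ref{le:safe}(c). As before,
$a>\delta k$. Let $B$ be a smallest of these clusters, so that its size is at most $N/a$.

Consider any $g\in J$ with $g\le a+\delta k$. By (F1), there is at least one. As $B$ does not fit $g$,
there are $b$ classes of $B$ and a set $S$ of $k'-b+1$ shades such that none of these classes is
compatible with any $(g,c)$, $c\in S$. We show that
\begin{equation} \label{eq:bigb}
b>(1-\delta)k'.
\end{equation}
Colours of shade at most $\delta k'$ are in every list, so $b>\delta k'$ by (F1). If (\ref{eq:bigb})
fails, then $|S|\ge M_1'$, and the $M_1'$ smallest shades in $S$ satisfy $(c/k'-\delta)_+\le b/k'$. By
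(F2), at least $M_1$ of the $b$ classes have size at most $(1+\eta)K/(ab)\le T$. For such a shade $c$
and such a class $A$,
\[
\theta(g,c)^{|A|}\ge\exp\Big(-\Lambda\cdot\frac ak\cdot\frac b{k'}\cdot\frac{(1+\eta)K}{ab}\Big)=p_1.
\]
The first application of Lemma~\ref{le:mix} then gives a compatible pair. This contradiction proves
(\ref{eq:bigb}).

The $b$ classes are non-empty, so $N/a>(1-\delta)k'$. Hence $a<(1-\delta)k$ and $|J|\ge M_2'$. By (F1)
and (\ref{eq:bigb}), each of the $M_2'$ smallest groups in $J$ contains a colour that is compatible with
fewer than $\delta k'$ classes of $B$. Select one such colour from each of these groups. By (F2), at
least $M_2$ of the $k'$ classes of $B$ have size at most $(1+\eta)k/a\le T$. For a selected colour
$\gamma$ and such a class $A$,
\[
\theta(\gamma)^{|A|}\ge\exp\Big(-\Lambda\cdot\frac ak\cdot\kappa\cdot\frac{(1+\eta)k}a\Big)\ge p_2.
\]
The second application gives at least $p_2M_2M_2'/2$ compatible pairs. This exceeds $\delta k'M_2'$,
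contrary to the choice of the colours. So $L$ is safe.

Since $\theta$ is non-increasing in each argument, its mean is at most
\[
2\delta+\int_0^1\!\!\int_0^1\big(e^{-\Lambda uu'}+e^{-\Lambda\kappa u}\big)\,du\,du'
\;\le\;2\delta+\frac{1+\ln\Lambda}\Lambda+\frac1{\Lambda\kappa}
\;=\;(1+o(1))\frac{\ln\lambda}\Lambda.
\]
By Markov's inequality, there is a safe pattern for which the mean $\xi$ of $d_1,\ldots,d_N$ is at most
$1+\eta$ times this. Then $f(L)=NK(1-\xi)=(1-o(1))K^2$, and
\[
\rho(L)^{1/K}\ge\xi^{-N/K}\ge(1-o(1))\,\frac{1-\eta}{1+\eta}\cdot\frac\lambda{\ln\lambda}.
\]
Finally, let $\eta\to0$.\hfill$\Box$\\

\noindent
{\bf Proof of the upper bounds in Theorems \ref{th:A} and \ref{th:B}:}
The bounds on $F$ follow from Lemma~\ref{le:count}. For Theorem~\ref{th:B} this is immediate. For
Theorem~\ref{th:A}, sum (\ref{eq:budget}) over $g$ and use
$(k'-\ell)(\ell+1)\le\lfloor(k'+1)^2/4\rfloor$.

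We turn to $R$. Call the setting of Theorem~\ref{th:A} {\em case A}, and that of Theorem~\ref{th:B}
{\em case B}. Put
\[
(N,\lambda,\mu)=(k,\ \ln k,\ \ln k)\ \text{ in case A},\qquad
(N,\lambda,\mu)=\Big(K,\ \ln k',\ \frac{\ln k'}{\ln\ln k'}\Big)\ \text{ in case B}.
\]
In both cases, $K=\Theta(N)$, $\ln K=\Theta(\lambda)$ and $\ln\mu\sim\ln\lambda$. Let $L$ be a safe
pattern that maximises $\rho$, with $d_1\le d_2\le\cdots$. We must show that
$\ln\rho(L)\le N\ln\mu+o(N)$.

\medskip\noindent
{\em Step 1: Reduction to short lists.}
Let $\tau=(\ln\lambda)^{-2}$, and call a node {\em short} if $d_v\le\tau$. Let $\nu$ be the number of
short nodes, and let $Z=\sum_{v>\nu}(1-d_v)$. In case B, Lemma~\ref{le:count} gives
$(1-\tau)\nu+Z\le K$. In case A, a short node has $\ell_{vg}=0$ for at least $(1-k'\tau)k$ groups, and
any node has $\ell_{vg}<k'$ for at least $(1-d_v)k$ groups. Averaging (\ref{eq:budget}) over $g$
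therefore gives $(1-k'\tau)\nu+Z/k'\le k+2^{k'}$. In both cases, there is a number
$N'=(1+{\cal O}(\tau))N$ with $\nu\le N'$ and $Z={\cal O}(N'-\nu)$.

By convexity, $\ln(1/d)\le(1-d)\ln(1/\tau)/(1-\tau)$ for $d\in[\tau,1]$. As
$\ln(1/\tau)=o(\ln\lambda)$, it follows that
\begin{equation} \label{eq:split}
\ln\rho(L)\;\le\;\sum_{v\le\nu}\ln(1/d_v)+(N'-\nu)\cdot o(\ln\lambda).
\end{equation}
By Lemma~\ref{le:crude}, the sum is at most $\ln\big((6K\ln K)^\nu/\nu!\big)\le\nu\ln\lambda+{\cal O}(N)$.
The lower bounds already proved give $\ln\rho(L)\ge(1-o(1))N\ln\lambda$. Hence $\nu=(1+o(1))N$.

Let $D$ be the geometric mean of $d_1,\ldots,d_\nu$. It now suffices to prove that
\begin{equation} \label{eq:goal}
D\ge(1-o(1))/\mu.
\end{equation}
Indeed, (\ref{eq:split}) then gives $\ln\rho(L)\le N'\ln\mu+o(N)$, and $\tau\ln\mu\to0$.

\medskip\noindent
{\em Step 2: Random classes.}
Give each colour $\gamma$ the weight
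\[
W(\gamma)=\frac D\nu\sum_{v\le\nu:\ \gamma\in L(v)}\frac1{d_v}.
\]
As $|L(v)|=Kd_v$, the mean weight of the $K$ colours is exactly $D$.

Fix $\eta\in(0,1/20)$. Put the short nodes in a uniformly random order, and cut off consecutive classes
of size $t$, where $t=\Theta(\lambda)$ is chosen below. Call a class $A$ {\em typical} if
$\prod_{v\in A}d_v\le(e^\eta D)^t$. For a uniformly random short node $v$, the variable $\ln d_v$ has mean
$\ln D$. By Lemma~\ref{le:crude}, its second moment is at most
\[
\frac1\nu\sum_{i\le\nu}\ln^2\Big(\frac{6K\ln K}i\Big)={\cal O}(\ln^2\lambda).
\]
Samples drawn without replacement have non-positive covariances. So, by Chebyshev's inequality, a given
class is atypical with probability ${\cal O}(\ln^2\lambda/t)=o(1)$. By Markov's inequality, the
proportion of atypical classes is below any given positive constant with probability $1-o(1)$.

Now specify $s$ of the classes by their positions, where $st\le\eta\nu$, and call them
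$A_1,\ldots,A_s$. For any colours $\gamma_1,\ldots,\gamma_s$, we claim that
\begin{equation} \label{eq:key}
\Pr\big[\text{each $A_i$ is typical and compatible with $\gamma_i$}\big]
\;\le\;\prod_{i=1}^s\big(e^{3\eta}W(\gamma_i)\big)^t.
\end{equation}
By the definition of typicality, the indicator of this event is at most
\[
\prod_{i=1}^s\ \prod_{v\in A_i}\frac{e^\eta D\,\mathbf 1[\gamma_i\in L(v)]}{d_v}.
\]
Any given sequence of $st$ short nodes fills these classes with probability at most
$((1-\eta)\nu)^{-st}$. Summing over all sequences, with repetitions allowed, bounds the expectation by
$\prod_i\big(e^\eta W(\gamma_i)/(1-\eta)\big)^t$. This proves (\ref{eq:key}).

\medskip\noindent
{\em Step 3: Case A.}
Fix $\sigma>0$. Call a group {\em light} if the mean weight of its colours is less than
$e^{-\sigma-4\eta}$, and let $P(\sigma)$ be the proportion of groups that are not light. Take
\[
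t=\lceil\lambda/(\sigma k')\rceil,\qquad a=\lfloor\nu/(tk')\rfloor\sim\sigma k/\lambda,\qquad
r=\lfloor\eta a\rfloor,
\]
and arrange the first $ak'$ random classes into $a$ clusters.

Consider the event that some $r$ of these clusters contain only typical classes and each fit a light
group. There are at most $2^a$ choices for the clusters, and $(k\cdot k'!)^r$ for their colours. By
(\ref{eq:key}) with $s=rk'$, and the AM--GM inequality within each group, the event has probability at
most
\[
2^a\big(k\cdot k'!\,e^{-(\sigma+\eta)tk'}\big)^r\;\le\;2^a\big(k'!\,e^{-\eta t}\big)^r\;=\;o(1).
\]
So there is an outcome in which the event fails and at most $\eta a$ classes are atypical. By
Lemma~\ref{le:safe}(b), the $a$ clusters fit $a$ distinct groups, and at most $2\eta a$ of those groups
can be light. Thus
\begin{equation} \label{eq:PA}
P(\sigma)\ge(1-2\eta-o(1))\,\sigma/\mu.
\end{equation}

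\medskip\noindent
{\em Step 4: Case B.}
Fix $\sigma>0$. This time, call a {\em colour} light if its weight is less than $e^{-\sigma-4\eta}$, and
let $P(\sigma)$ be the proportion of colours that are not light. Take $t=\lceil\lambda/\sigma\rceil$.
For any integer $a$ with $2k/t\le a\le k$, put
\[
b=\lfloor\nu/(at)\rfloor,\qquad s=\lfloor\eta ab\rfloor.
\]
Then $k'/(2t)\le b\le k'$ and $b\sim K/(at)$. In particular, $k\le2^b$. These estimates, and those
below, are uniform in $a$. Arrange the first $ab$ random classes into $a$ clusters, with $b$ in each,
and complete the clusters with empty classes.

Consider the event that the clusters can be given groups in such a way that some $s$ typical random
classes are each compatible with a light colour in the group of their cluster. By (\ref{eq:key}), its
probability is at most
\[
k^a\,2^{ab}\big(k'e^{-(\sigma+\eta)t}\big)^s\;\le\;4^{ab}e^{-\eta ts}\;=\;o(1).
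\]
Take an outcome in which the event fails and at most $\eta ab$ classes are atypical. By
Lemma~\ref{le:safe}(b), there are $a$ groups, and $b$ colours in each, such that at most $2\eta ab$ of
these $ab$ colours are light. Let $\varepsilon=\sqrt{2\eta}<1/3$. Then at least $(1-\varepsilon)a$
groups each contain at least $(1-\varepsilon)b$ colours that are not light.

Let $h_1\ge\cdots\ge h_k$ be the numbers of non-light colours in the groups. For $2k/t\le j\le k/2$, the
choice $a=\lceil j/(1-\varepsilon)\rceil$ gives $h_j\ge\big((1-\varepsilon)^2-o(1)\big)K/(jt)$. Summing
over these $j$, we obtain
\begin{equation} \label{eq:PB}
P(\sigma)\;\ge\;\big((1-\varepsilon)^2-o(1)\big)\frac{\ln t}t
\;=\;\big((1-\varepsilon)^2-o(1)\big)\,\sigma/\mu.
\end{equation}

\medskip\noindent
{\em Step 5: Integration.}
In case B, $D$ is the mean of the weights. In case A, it is the mean of their group averages. Writing
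a mean as the integral of the tail distribution gives, in both cases,
\[
D\;\ge\;e^{-4\eta}\int_0^\infty P(\sigma)\,e^{-\sigma}\,d\sigma.
\]
Inequalities (\ref{eq:PA}) and (\ref{eq:PB}) hold for each fixed $\sigma$, and
$\int_0^\infty\sigma e^{-\sigma}d\sigma=1$. By Fatou's lemma,
$\liminf\mu D\ge e^{-4\eta}(1-\sqrt{2\eta})^2$. Letting $\eta\to0$ proves (\ref{eq:goal}).\hfill$\Box$

\end{document}
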